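# Lower Bounds on the Cost of Debt, and Ponzi Schemes, under Fast Income Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the debt management model of Bressan, Marigonda, Nguyen and Palladino, bankruptcy occurs when the debt-to-income ratio reaches $x^*$, and lenders then recover a fraction $\theta(x^*)>0$ of their capital. The known lower bound on the borrower's cost requires the interest rate to exceed the growth rate. We remove this restriction, allowing log-income to be any Lévy process with finite mean and unbounded variation. For every growth rate, the least cost over all repayment strategies and all rational bond prices tends to zero as $x^*\to\infty$ if and only if $\theta(x^*)x^*\to\infty$. If in addition $\theta(x^*)\to0$, all rational prices approach one profile. For Brownian noise we find the exact decay exponent of the cost. For every noise of bounded variation, the criterion fails once growth is fast enough. For compound Poisson noise with small downward jumps of income, we compute the threshold at which it fails.

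## 1. Introduction

A borrower with random income finances his debt by selling bonds to risk-neutral lenders. The bonds pay interest at rate $r$ and are amortized at rate $\lambda$. When the debt-to-income ratio $x$ reaches a threshold $x^*$, the borrower goes bankrupt at a cost $B$, and the lenders recover a fraction $\theta=\theta(x^*)$ of their capital.

Bressan, Marigonda, Nguyen and Palladino [4] studied this game, a variant of the model in [15], with income $dY=\mu Y\,dt+\sigma Y\,dW$. They constructed feedback equilibria whose behavior for large $x^*$ is governed by the product $\theta x^*$, the collateral measured in units of income. If $\theta x^*\to\infty$, the debt can be rolled over at vanishing cost, as in a Ponzi scheme. In the other direction, their value function satisfies

$$V(x)\ \ge\ B\left(1-\frac1x\Big(\theta x^*+\frac{2}{r-\mu}\Big)\right). \tag{1.1}$$

This requires $r>\mu$. The case $\mu>r$ is set aside in [4, Section 2], on the ground that income then outgrows the debt. Indeed, if $\sigma=0$ and $\mu>r$, the borrower can sell bonds at par forever and never pay anything.

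We ask how far the lower bound (1.1) extends. We let $\ln Y$ be a Lévy process with $g=E[\ln Y(1)]$ finite, and consider all adapted repayment strategies, together with all bond prices at which lenders break even. The answer depends on the roughness of the noise.

- **Noise of unbounded variation.** This includes the model of [4] with any $\sigma>0$. For every growth rate, the expected cost is at least $B\big(1-C(1+\theta x^*)/x\big)$, with $C$ independent of $\theta$ and $x^*$ (Theorem 5.1). The least cost vanishes as $x^*\to\infty$ exactly when $\theta x^*\to\infty$ (Corollary 5.3).

- **The effect of growth.** For the same noises, as $\theta\to0$ and $\theta x^*\to\infty$, all bond prices approach a single function of $x/(\theta x^*)$. On a logarithmic scale, the fall of the price from $1$ to $0$ is centered at
$$x=\theta x^*\exp\frac{\lambda+g}{\lambda+r}$$
(Theorem 5.2). Growth thus multiplies the borrowing capacity by a finite factor.

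- **The rate of decay.** For Brownian noise, the cost in every feedback equilibrium is $(\theta x^*)^{-\gamma+o(1)}$ as $\theta x^*\to\infty$, with an explicit $\gamma$ independent of $\lambda$. No strategy achieves a larger exponent (Corollary 5.4).

- **Noise of bounded variation.** If $g$ is large, a Ponzi scheme exists however small the collateral is (Theorem 6.1). Suppose that $g>r$ and that the noise consists of downward jumps of $\ln Y$, with finite intensity and mean total size $v$ per unit time. Set
$$v_c=(r+\lambda)\exp\frac{g-r}{r+\lambda}-(\lambda+g). \tag{1.2}$$
Such a scheme exists if $v<v_c$. If $v>v_c$ and the jumps are small enough, the lower bound holds instead (Theorem 6.2).

The proofs rest on the fact that, in the variable $\ln x$ and without repayments, the bond price solves a viscous balance law whose flux contains $(r+\lambda)\ln p$. The logarithm produces the scale $\theta x^*$, whatever the growth rate. Solutions of this law bound all rational prices, provided that they contain no shock.

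Section 2 describes the model, and Section 3 proves a comparison principle. The comparison functions are constructed in Section 4. Sections 5 and 6 treat unbounded and bounded variation, respectively.

Feedback solutions for extensions of [4] with currency devaluation are studied in [5, 12, 13], for deterministic or Brownian income. It is known in economics that, under uncertainty, growth above the interest rate need not allow unlimited debt [3, 14]. The closest results are those of [6, 7], where the maximum sustainable debt with one-period bonds is computed under an inequality relating $r$ to the distribution of growth. Theorem 5.1 needs no such inequality. Self-fulfilling prices of long-term bonds are discussed in [11].

Our comparison argument adapts the translation argument by which Frankel and Pauzner [8] showed that Brownian shocks remove self-fulfilling equilibria; see also the sliding method [2]. That the order of a nonlocal diffusion decides whether shocks can occur is known for the fractal Burgers equation [1, 9]. The distinction between bounded and unbounded variation also appears in the smooth fit problem for bankruptcy levels [10].

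## 2. A model with Lévy growth

Fix $r>0$, $\lambda\ge0$, $B>0$, $g\in\mathbb R$, and set
$$\kappa=\lambda+r,\qquad \beta=\lambda+g.$$
On a filtered probability space satisfying the usual conditions, let
$$Y(t)=\exp\{gt-N(t)\}.$$
Here $N$ is an $(\mathcal F_t)$-Lévy process with mean zero and generator
$$\mathcal Lf(z)=\frac{\sigma^2}{2}f''(z)+\int\big[f(z+y)-f(z)-yf'(z)\big]\,\Pi(dy),\qquad \int\min\{y^2,|y|\}\,\Pi(dy)<\infty .$$
The filtration may carry further randomness. The model of [4] is the case $\Pi=0$, $g=\mu-\sigma^2/2$. The paths of $N$ have unbounded variation precisely when

**(UV)** $\quad\sigma>0$ or $\int|y|\,\Pi(dy)=\infty$.

If the borrower pays a fraction $u$ of his income and bonds trade at price $p$, the nominal debt satisfies
$$\dot X=-\lambda X+\frac{\kappa X-uY}{p},\qquad X(0)=x_0. \tag{2.1}$$
We write $x=X/Y$ and $T=\inf\{t\ge0:\ x(t)\ge x^*\}$. The salvage rate is the number $\theta=\theta(x^*)\in\,]0,1]$, also when $x$ crosses $x^*$ by a jump.

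**Definition 2.1.** Let $0<x_0<x^*$. A *plan* consists of a progressively measurable control $u\in[0,1]$, an adapted càdlàg price $p\in[\theta,1]$, and a solution $X\ge0$ of (2.1) up to time $T$, such that
$$p(t)=1-(1-\theta)\,E\big[e^{-\kappa(T-t)^+}\,\big|\,\mathcal F_t\big]\qquad\text{for all }t\geq 0. \tag{2.2}$$
Its cost is
$$J=E\Big[\int_0^Te^{-rt}L(u(t))\,dt+e^{-rT}B\Big].$$

Equation (2.2) is the pricing rule of [4]. Of the assumptions made there on $L$, we only use $L(0)=0$ and $L(u)\ge L'(0)u$, with $L'(0)>0$.

A *feedback equilibrium* is a pair of functions $u^*(x),p^*(x)$ that generates a plan for every $x_0$, with $u^*$ optimal for the given price function $p^*$. Its cost is denoted by $V(x_0)$. General plans also cover commitment, dependence on the past, and sunspots. Pathwise inequalities below hold almost surely.

By (2.2), the process $p(t)-\int_0^{t\wedge T}\kappa(p-1)\,ds$ is a martingale. For any constant $R>0$, the process $z=\ln(x/R)$ satisfies, as long as $x>0$,
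$$dz=\Big(\frac\kappa p-\beta-\frac u{px}\Big)dt+dN. \tag{2.3}$$

We shall repeatedly use Tarski's theorem [17]: an order preserving map of a complete lattice into itself has a fixed point.

Given a stopping time $S$, let $p^S$ be the right hand side of (2.2) with $S$ in place of $T$. Solve (2.1) with $u=0$ and $p=p^S$, and call $\Gamma(S)$ the resulting bankruptcy time.

**Lemma 2.2.** *If $S\le\Gamma(S)$, there is a plan with $u\equiv0$ and $T\ge S$. In particular, taking $S=0$, a plan with $u\equiv0$ always exists.*

*Proof.* The stopping times $\ge S$, modulo null sets, form a complete lattice, because an essential supremum is attained along a countable subfamily. A later stopping time gives a higher price and hence a smaller debt. So $\Gamma$ is order preserving and maps this lattice into itself. Any fixed point yields a plan. ∎

**Lemma 2.3.** *Given $\eta,\theta_0>0$, there is $c>0$ such that every plan with $\theta\ge\theta_0$ satisfies $p(t)\ge1-\eta$ whenever $t<T$ and $x(t)\le cx^*$.*

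*Proof.* Up to bankruptcy,
$$x(t+s)\le x(t)\exp\{(\kappa/\theta_0-\beta)s+N(t+s)-N(t)\}.$$
Hence $T-t$ is at least the time at which the exponent first reaches or exceeds $\ln(1/c)$. This time is independent of $\mathcal F_t$ and tends to infinity as $c\to0$. The conclusion follows from (2.2). ∎

## 3. A comparison principle

Fix a smooth probability density $\rho$ with compact support in $]0,1[$. For $0<\delta\le1$ write
$$f^\delta(z)=\int f(z-\delta s)\rho(s)\,ds.$$
If $f$ is nonincreasing, then $f(z)\le f^\delta(z)\le f(z-\delta)$.

The adjoint of $\mathcal L$ maps test functions into $L^1$. For a bounded function $\Phi$ with $\inf\Phi>0$, we can therefore define the distribution
$$Q[\Phi]=\kappa(1-\Phi)+(\kappa\ln\Phi-\beta\Phi)'+\mathcal L\Phi .$$

**Lemma 3.1.** *Consider any plan. Let $R,\varepsilon>0$, $z=\ln(x/R)$ and $\ell=\ln(x^*/R)$. Let $\Phi$ be bounded, continuous and nonincreasing on $\mathbb R$, with $\inf\Phi>0$.*

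*(a) Assume that $\Phi\ge\theta$, that $\Phi(z_0)>1$ for some $z_0$, and that*
$$Q[\Phi]\le\varepsilon\Phi',\qquad \varepsilon Re^z\Phi(z)\ge3\qquad\text{on }\,]z_0,\ell[\,. \tag{3.1}$$
*Then $p(t)\le\Phi(z(t))$ for all $t<T$.*

*(b) Assume that $\Phi(-\infty)<1$, $\Phi(\ell)<\theta$, and $Q[\Phi]\ge-\varepsilon\Phi'$ on $\mathbb R$. Then $p(t)\ge\Phi(z(t))$ for all $t<T$.*

*Proof.* **1.** Set $f=\Phi^\delta$. Since $\Phi$ is continuous and monotone, $d\ln\Phi=d\Phi/\Phi$. Therefore
$$Q[f](z)-(Q[\Phi])^\delta(z)=\kappa\int\frac1\delta\,\rho\Big(\frac{z-s}\delta\Big)\Big[\frac1{f(z)}-\frac1{\Phi(s)}\Big]d\Phi(s).$$
By uniform continuity, the right hand side is at most $\frac\varepsilon3|f'(z)|$ in absolute value when $\delta$ is small. For small $\delta$ we thus have the following.

- In case (a), $Q[f]\le-\frac{2\varepsilon}3|f'|$ and $\varepsilon Re^zf\ge3$ at every $z<\ell$ where $f(z)<1$. Indeed, such points satisfy $z>z_0+\delta$.
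- In case (b), $Q[f]\ge\frac{2\varepsilon}3|f'|$ everywhere, and $f(\ell)<\theta$.

It suffices to prove the conclusions for $f$, and then let $\delta\to0$.

**2.** For $\alpha\in\mathbb R$, set $D_\alpha(t)=p(t)-f(z(t)-\alpha)$. By (2.3) and Itô's formula, as long as $t<T$ and $x>0$, the drift of $D_\alpha$ is
$$\kappa D_\alpha-Q[f]-\Big(\frac{\kappa D_\alpha}{pf}+\frac u{px}\Big)|f'|, \tag{3.2}$$
where $f$, $f'$ and $Q[f]$ are evaluated at $z(t)-\alpha$. Put $\eta=\varepsilon\theta^2/(3\kappa)$.

**3.** Consider case (a), and let $\alpha\ge0$. We claim that
$$D_\alpha\le\eta\ \text{ on }[0,T[\qquad\Longrightarrow\qquad D_\alpha\le0\ \text{ on }[0,T[\,. \tag{3.3}$$
Whenever $t<T$ and $0<D_\alpha\le\eta$, we have $\theta\le f(z-\alpha)<p\le1$. Hence $z>z_0$, and
$$\frac{\kappa D_\alpha}{pf}\le\frac\varepsilon3,\qquad px\ge Re^{z-\alpha}f(z-\alpha)\ge\frac3\varepsilon .$$
The drift (3.2) is then at least $\kappa D_\alpha$.

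Fix $t$. On the event $\{t<T,\ D_\alpha(t)>0\}$, let $\tau$ be the first later time at which $D_\alpha\le0$. We have $\tau\le T$, because $p(T)=\theta\le f$ when $T$ is finite. On this event, $e^{-\kappa(s\wedge\tau)}D_\alpha(s\wedge\tau)$, $s\ge t$, is a bounded submartingale with positive initial value and nonpositive limit. The event therefore has probability zero. Taking rational $t$ and using right continuity, we obtain (3.3).

For large $\alpha$ we have $f(z-\alpha)>1$ for all $z\le\ell$, so $D_\alpha\le0$. By (3.3), this inequality persists when $\alpha$ is decreased in steps of size at most $\eta/\|f'\|_\infty$. Finitely many steps lead to $\alpha=0$.

**4.** In case (b), take $\alpha\le0$. Then $D_\alpha(T)\ge0$ when $T$ is finite. By Lemma 2.3 there is $z_1$ such that $p\ge f(-\infty)$ whenever $z\le z_1$. Hence $D_\alpha<0$ is possible only if $z>z_1$, and it is impossible if $\alpha\le z_1-\ell$.

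Whenever $-\eta\le D_\alpha<0$, we have $f>p\ge\theta$, and the drift (3.2) is at most $\kappa D_\alpha$. The argument of step 3, applied to $-D_\alpha$, allows us to increase $\alpha$ up to $0$. ∎

## 4. Construction of upper and lower solutions

For $0<\theta\le1$ and $|\varepsilon|\le\frac12$, set
$$\ell=\ln(1/\theta),\qquad \beta_\varepsilon=(1+\varepsilon)(\beta+\varepsilon).$$
Let $\chi(z)=1$ for $z<\ell$ and $\chi(z)=\theta$ for $z\ge\ell$. Consider the balance law
$$\kappa(\chi-\varphi)+(\kappa\ln\varphi-\beta_\varepsilon\varphi)'+(1+\varepsilon)\mathcal L\varphi=0\qquad\text{on }\mathbb R. \tag{4.1}$$
If $\varphi$ is a solution, then $\Phi=(1+\varepsilon)\varphi$ satisfies
$$Q[\Phi]=\kappa(1-\chi)-\kappa\varepsilon\varphi+\varepsilon\Phi'. \tag{4.2}$$
This gives the differential inequality in Lemma 3.1(a) when $\varepsilon>0$, and the one in Lemma 3.1(b), with $|\varepsilon|$, when $\varepsilon<0$.

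**Lemma 4.1.** *Equation (4.1) has a nonincreasing distributional solution $\varphi=\varphi_{\theta,\varepsilon}$ with $\varphi(-\infty)=1$ and $\varphi(+\infty)=\theta$.*

*Proof.* For $h>0$, let $P_hf(z)=E f\big(z+N((1+\varepsilon)h)-\beta_\varepsilon h\big)$ and
$$A_hf=\kappa(\chi-f)+\frac\kappa h\big(\ln f(\cdot+h)-\ln f\big)+\frac1h(P_hf-f).$$
Choose $\tau>0$ with $\tau\big(\kappa+\frac{\kappa}{h\theta}+\frac1h\big)\le1$. For $f$ with values in $[\theta,1]$, the quantity $f(z)+\tau A_hf(z)$ is nondecreasing in each of $f(z)$, $f(z+h)$, $P_hf(z)$ and $\chi(z)$. Moreover $A_h1\le0\le A_h\theta$. Hence $f\mapsto f+\tau A_hf$ is an order preserving map of the lattice of nonincreasing functions $\mathbb R\to[\theta,1]$ into itself. It has a fixed point $f_h$.

By Helly's theorem, $f_h\to\varphi$ pointwise along a sequence $h\to0$. For a test function $\zeta$, the quotient $(P_h^*\zeta-\zeta)/h$ converges in $L^1$ to the adjoint generator applied to $\zeta$. Thus $\varphi$ solves (4.1). Mollifying the equation and letting $z\to\pm\infty$ gives $\varphi(\pm\infty)=\chi(\pm\infty)$. ∎

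We fix one such solution for each $\theta,\varepsilon$, and write $I=\int_\ell^\infty(\varphi-\theta)\,dz\ge0$.

**Lemma 4.2.** *The following hold uniformly in $\theta,\varepsilon$, with a constant $C$ depending only on $r,\lambda,g,\sigma,\Pi$.*

*(i) For $z\le\ell$ one has $C^{-1}\min\{1,e^{-z}\}\le\varphi(z)\le Ce^{-z}$. Moreover $\int_{-\infty}^0(1-\varphi)\le C$, and*
$$\int_0^\ell\varphi-\int_{-\infty}^0(1-\varphi)+I=\frac{\beta_\varepsilon(1-\theta)}\kappa. \tag{4.3}$$

*(ii) For every $\eta>0$ there is $n$ such that $\int_{-\infty}^{-n}(1-\varphi)\le\eta$, and*
$$\ln\varphi(z)+z+I\le\eta\qquad\text{whenever }n\le z\le\ell .$$
*In particular, $I\to0$ as $\theta\to0$.*

*(iii) Under (UV), the functions $\varphi_{\theta,\varepsilon}$ have a common modulus of continuity.*

*Proof.* **1.** For a smooth function $f$, bounded together with its derivatives, we have $\mathcal Lf=(Ff)'$, where
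$$Ff(z)=\frac{\sigma^2}2f'(z)+\int\!\!\int_0^y\big[f(z+s)-f(z)\big]ds\,\Pi(dy).$$
The inner integral is bounded by $\min\{\|f'\|_\infty y^2,\,2\|f\|_\infty|y|\}$. Hence $|Ff|\le C\|f\|_{C^1}$, and dominated convergence gives:

**(F)** If the $f_j$ are bounded in $C^1(\mathbb R)$ and converge to a constant in $C^1_{loc}$, then $Ff_j(0)\to0$.

Mollify (4.1) and integrate over $[z,\infty[$. This yields
$$(\ln\varphi)^\delta(z)=-\ell+\int_z^\infty(\chi^\delta-\varphi^\delta)+E_\delta(z),\qquad E_\delta=\frac{\beta_\varepsilon(\varphi^\delta-\theta)-(1+\varepsilon)F\varphi^\delta}{\kappa}. \tag{4.4}$$
The integral converges at both ends of the line. Indeed, the integrand has constant sign near each end, and the other terms have finite limits by (F).

Letting $z\to-\infty$ gives $\int(\chi-\varphi)=\ell-\beta_\varepsilon(1-\theta)/\kappa$, which is (4.3). It also gives
$$(\ln\varphi)^\delta(z)=-\int_{-\infty}^z(\chi^\delta-\varphi^\delta)+E_\delta(z)-E_\delta(-\infty). \tag{4.5}$$

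**2.** We have $\varphi^\delta\ge\varphi$, $\chi^\delta\ge\chi$ and $\int(\chi^\delta-\chi)\le\delta$. So (4.4) implies
$$\ln\varphi(z)+z+I\le\delta+E_\delta(z)\qquad\text{for }z\le\ell. \tag{4.6}$$
Take $\delta=1$, for which $|E_\delta|\le C$. We obtain $\varphi(z)\le Ce^{-z}$ and, choosing $z=\ell$, also $I\le C$. Then (4.3) gives $\int_{-\infty}^0(1-\varphi)\le C$. By monotonicity,
$$1-\varphi(z)\le C/|z|\qquad\text{for }z<0. \tag{4.7}$$
Next, (4.5) at the point $z+1$, with $\delta=1$, gives
$$\ln\varphi(z)\ge-\int_{-\infty}^{z+1}(1-\varphi)-C\ge-z^+-C'.$$
This proves (i).

**3.** Fix $\delta$ and consider any sequence of parameters $\theta_j,\varepsilon_j$, with solutions $\varphi_j$.

If $z_j\to+\infty$ and $z_j\le\ell_j$, then $\theta_j\to0$ and, by (i) and monotonicity, $\varphi_j(z_j+\cdot)\to0$ locally uniformly. By (F), $E_\delta(z_j)\to0$. Since $\delta$ is arbitrary, (4.6) gives the second estimate in (ii).

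If $z_j\to-\infty$, then $\varphi_j(z_j+\cdot)\to1$ locally uniformly, by (4.7). Now (F) and (4.5) give $\int_{-\infty}^{z_j}(1-\varphi_j^\delta)\to0$. This implies the first estimate in (ii).

**4.** Let $f=\varphi^\delta$. Since $(\ln\varphi)^\delta$ is nonincreasing, (4.1) implies
$$-(1+\varepsilon)f\mathcal Lf\le\kappa f(\chi^\delta-f)^++|\beta_\varepsilon||f'|.$$
By (i), the integral of the right hand side is at most $C$. Integrate the identity
$$\mathcal L(f^2)-2f\mathcal Lf=\sigma^2(f')^2+\int\big(f(\cdot+y)-f\big)^2\,\Pi(dy).$$
Since $F(f^2)$ vanishes at $\pm\infty$, we find
$$\sigma^2\int(f')^2dz+\iint\big(f(z+y)-f(z)\big)^2dz\,\Pi(dy)\le C. \tag{4.8}$$

Let $d=f(\bar z)-f(\bar z+h)$, with $h>0$. By monotonicity, for every $y>0$,
$$\int_{\bar z-y}^{\bar z+h}\big(f(z)-f(z+y)\big)dz=\int_{\bar z-y}^{\bar z}f-\int_{\bar z+h}^{\bar z+h+y}f\ \ge\ yd .$$
The $z$-integral in the second term of (4.8) is even in $y$. Applying the Cauchy–Schwarz inequality to both terms, we get
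$$d^2\left(\frac{\sigma^2}h+\int\frac{y^2}{|y|+h}\,\Pi(dy)\right)\le C.$$
Under (UV), the factor in parentheses tends to infinity as $h\to0$. Letting $\delta\to0$ proves (iii). ∎

## 5. Dependence on $x^*$ for noise of unbounded variation

**Theorem 5.1.** *Assume (UV), and let $g\in\mathbb R$ be arbitrary. There is a constant $C_0$, depending only on $r,\lambda,g,\sigma,\Pi$, such that every plan satisfies*
$$p(t)\,x(t)\le C_0(1+\theta x^*)\qquad\text{for all }t<T, \tag{5.1}$$
$$J\ \ge\ B\left(1-\frac{C_0(1+\theta x^*)}{x_0}\right). \tag{5.2}$$

*Proof.* **1.** Let $0<\varepsilon\le\frac12$, $\theta'\in[\theta,1]$, $R=\theta'x^*$ and $\Phi=(1+\varepsilon)\varphi_{\theta',\varepsilon}$. This function is continuous, by Lemma 4.2(iii). By (4.7) there is $z_0<0$, independent of $\theta'$, with $\Phi(z_0)>1$. By Lemma 4.2(i), $e^z\Phi(z)\ge e^{z_0}/C$ on $]z_0,\ln(1/\theta')[$.

In view of (4.2), Lemma 3.1(a) applies once $R$ is at least a constant $R_\varepsilon$ independent of $\theta,\theta',x^*$. Thus
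$$p(t)\le(1+\varepsilon)\,\varphi_{\theta',\varepsilon}\Big(\ln\frac{x(t)}{\theta'x^*}\Big)\quad\text{for }t<T,\qquad\text{provided }\theta'x^*\ge R_\varepsilon. \tag{5.3}$$

**2.** Take $\varepsilon=\frac12$. If $x^*\le R_{1/2}$, then (5.1) is trivial. Otherwise, choose $\theta'=\max\{\theta,R_{1/2}/x^*\}$ in (5.3) and use $\varphi\le Ce^{-z}$. This proves (5.1). Finally, since $r\le\kappa$,
$$J\ge B\,E[e^{-\kappa T}]\ge B\big(1-E[p(0)]\big),$$
and (5.2) follows. ∎

The next result shows that $\theta x^*$ is the exact scale.

**Theorem 5.2.** *Assume (UV). There is a continuous nonincreasing function $\psi$, depending only on $r,\lambda,g,\sigma,\Pi$, with $\psi(-\infty)=1$, $\psi(+\infty)=0$ and*
$$\int z\,d(-\psi)=\int_0^\infty\psi-\int_{-\infty}^0(1-\psi)=\frac{\lambda+g}{\lambda+r}, \tag{5.4}$$
*which has the following property. For each $\eta>0$ there is $c>0$ such that, if $\theta\le c$ and $\theta x^*\ge1/c$, then every plan satisfies*
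$$\Big|\,p(t)-\psi\Big(\ln\frac{x(t)}{\theta x^*}\Big)\Big|\le\eta\qquad\text{for all }t<T.$$

*Proof.* **1.** By Lemma 4.2, any sequence $\varphi_{\theta_n,\varepsilon_n}$ with $\theta_n\to0$ and $\varepsilon_n\to\varepsilon$ has a uniformly convergent subsequence. The limit inherits the modulus of continuity and the tail estimates. Passing to the limit in (4.3), it satisfies (5.4) with right hand side $\beta_\varepsilon/\kappa$.

Choose negative numbers $\varepsilon_j\to0$. For each $j$, let $\psi_j$ be a limit of $\varphi_{\theta',\varepsilon_j}$ along a sequence $\theta'\to0$. A subsequence of the $\psi_j$ converges uniformly to a function $\psi$, which satisfies (5.4).

**2.** Consider a plan, and take $R=\theta x^*$, so that $\ell=\ln(1/\theta)$. Fix $j$. If $\theta$ is small enough, Lemma 4.2(ii) gives
$$(1+\varepsilon_j)\varphi_{\theta',\varepsilon_j}(\ell)<e^{-\ell}=\theta\qquad\text{for all }\theta'\le\theta.$$
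By (4.2) and Lemma 3.1(b), $p\ge(1+\varepsilon_j)\varphi_{\theta',\varepsilon_j}(z)$. Letting $\theta'\to0$ gives $p\ge(1+\varepsilon_j)\psi_j(z)$. Hence for every $\eta>0$ there is $\theta_\eta>0$ such that, for any $x^*$,
$$p(t)\ge\psi(z(t))-\eta\quad\text{for }t<T,\qquad\text{provided }\theta\le\theta_\eta. \tag{5.5}$$

**3.** Let $\tilde\psi$ be any uniform limit of $\varphi_{\theta_n,\varepsilon_n}$, where $\theta_n\to0$ and $0<\varepsilon_n\to0$. Fix $\bar z$. For large $n$, Lemma 2.2 provides a plan with salvage rate $\theta_n$, threshold $R_{\varepsilon_n}/\theta_n$ and initial debt $R_{\varepsilon_n}e^{\bar z}$. Comparing (5.3) and (5.5) at $t=0$, we obtain $\psi(\bar z)\le\tilde\psi(\bar z)$.

Both functions are continuous and satisfy (5.4), so they coincide. Therefore $\varphi_{\theta,\varepsilon}\to\psi$ uniformly as $\theta\to0$ and $\varepsilon\to0+$. The upper bound on $p$ now follows from (5.3), with $\theta'=\theta$ and a fixed small $\varepsilon$. ∎

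Using (5.5) for small $\theta$, and Lemma 2.3 otherwise, we also obtain the following. For each $\eta>0$ there is $c_\eta>0$ such that every plan satisfies
$$p(t)\ge1-\eta\qquad\text{whenever }t<T\text{ and }x(t)\le c_\eta\theta x^*. \tag{5.6}$$

**Corollary 5.3.** *Assume (UV) and fix $x_0>0$.*

*(i) If $\theta x^*\to\infty$, the cost tends to zero, uniformly over all plans with $u\equiv0$ and all feedback equilibria.*

*(ii) For each $\bar R$, the infimum of $J$ over all $x^*>x_0$, all $\theta$ with $\theta x^*\le\bar R$, and all plans is strictly positive.*

*Proof.* **1.** If $u\equiv0$, then by (2.3) and (5.6),
$$\ln x(t)\le\ln x_0+\Big(\frac\kappa{1-\eta}-\beta\Big)t+N(t) \tag{5.7}$$
until $x$ first reaches or exceeds $c_\eta\theta x^*$. We may assume $c_\eta<1$, and hence $E[e^{-rT}]\to0$.

In a feedback equilibrium, (5.6) at $t=0$ shows that $p^*(x)\ge1-\eta$ for $x\le c_\eta\theta x^*$. So (5.7) also holds if the borrower deviates to $u\equiv0$, and $V(x_0)$ is at most the cost of this deviation. This proves (i).

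**2.** Let $\tau=T\wedge\inf\{t:\ p(t)\le\frac12\}$. By (2.2) and optional stopping, $E[e^{-r(T-\tau)}|\mathcal F_\tau]\ge\frac12$ when $\tau$ is finite. Thus
$$J\ge E\Big[\int_0^\tau e^{-rt}L'(0)u\,dt+\frac B2e^{-r\tau}\Big]. \tag{5.8}$$
For $t<\tau$ we have $\dot X\ge-2uY$ and, by (5.1), $x<M=2C_0(1+\bar R)$.

Under (UV), the law of $N(1)$ has support $\mathbb R$ [16, Theorem 24.10]. Hence, for large $K$, the event
$$\Big\{Y(1)\le\frac{x_0}{2M},\quad \sup_{t\le1}Y(t)\le K\Big\}$$
has probability $\pi_0>0$. On this event either $\tau\le1$, or else $X(1)<x_0/2$, which forces $\int_0^1u\,dt\ge x_0/(4K)$. By (5.8),
$$J\ge\pi_0e^{-r}\min\Big\{\frac B2,\ \frac{L'(0)x_0}{4K}\Big\}.\qquad ∎$$

**Corollary 5.4.** *Let $\Pi=0$, $\sigma>0$ and $g=\mu-\sigma^2/2$, with $\mu\in\mathbb R$. Let $\gamma$ be the positive root of*
$$\frac{\sigma^2}2\gamma(\gamma+1)+(r-\mu)\gamma=r.$$
*Fix $x_0>0$. There is $c>0$ such that, for $\theta x^*$ large, every plan has cost $J\ge c\,(\theta x^*)^{-\gamma}$. All feedback equilibria, and all plans with $u\equiv0$, have cost $(\theta x^*)^{-\gamma+o(1)}$ as $\theta x^*\to\infty$.*

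*Proof.* **1.** Let $\gamma_\eta$ be the positive root of $\frac{\sigma^2}2\gamma_\eta^2+\big(\frac\kappa{1-\eta}-\beta\big)\gamma_\eta=r$. By (5.7), the cost of $u\equiv0$ is at most $B\big(x_0/(c_\eta\theta x^*)\big)^{\gamma_\eta}$. Since $\gamma_\eta\to\gamma$ as $\eta\to0$, the upper bound follows.

**2.** Let $M=2C_0(1+\theta x^*)$ and
$$f(x)=\frac B2M^{-\gamma}\big(x^\gamma-(x_0/2)^\gamma\big).$$
For large $M$ we have $0\le f\le B/2$ and $0\le f'\le L'(0)/2$ on $[x_0/2,M]$. Stop the process at the time $\tau$ in (5.8), or when $x$ hits $x_0/2$ if this happens first. Until then $\frac12<p\le1$, so the drift of $f(x)$ is at least $rf-L'(0)u$. Itô's formula and (5.8) give $J\ge f(x_0)$. ∎

For $0\le\mu<r$, the proof of [4, Corollary 6.2] gives an upper bound with exponent $r/(r+\lambda+\sigma^2)$, which is strictly smaller than $\gamma$.

## 6. Noise of bounded variation

We first show that assumption (UV) in Theorem 5.1 cannot be weakened.

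**Theorem 6.1.** *Assume that (UV) fails. If $g$ is large enough, then for every $x_0$ there are plans with $u\equiv0$ such that $\mathrm{Prob}\{T<\infty\}\to0$ as $x^*\to\infty$, uniformly in $\theta\in\,]0,1]$.*

*Proof.* Let $H(t)$ be the sum of the positive jumps of $N$ up to time $t$. Set $v=E[H(1)]<\infty$, $c=2v+1$, and
$$S=\inf\{t:\ H(t)-ct\ge\ln(x^*/x_0)\}.$$
The process $H(s)/s$ is a reverse martingale with mean $v$. Doob's inequality gives
$$\mathrm{Prob}\{H(s)\ge cs\text{ for some }s>0\}\le v/c<1/2.$$
Hence, for $t<S$, we have $p^S(t)\ge\mathrm{Prob}\{S=\infty\,|\,\mathcal F_t\}\ge\frac12$.

Let $g$ be so large that $\beta+\int y\,\Pi(dy)\ge2\kappa+c$. The debt computed with price $p^S$ then satisfies
$$\ln x(t)\le\ln x_0-ct+H(t)<\ln x^*\qquad\text{for }t<S.$$
So $\Gamma(S)\ge S$, and Lemma 2.2 yields a plan with $T\ge S$. By the law of large numbers, $\sup_t(H(t)-ct)$ is finite. Therefore $\mathrm{Prob}\{S<\infty\}\to0$ as $x^*\to\infty$. ∎

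For compound Poisson noise the transition can be located explicitly.

**Theorem 6.2.** *Let $g>r$ and $\sigma=0$, and let $\Pi\neq0$ be a finite measure on $]0,\infty[$. Set $v=\int y\,\Pi(dy)$, and let $v_c$ be as in (1.2).*

*(i) Assume $v<v_c$. There is a function $q_0$ with $q_0(-\infty)=1$ such that, for all $\theta$ and $x^*$, some price function $p^*(x)$ generates, together with $u^*\equiv0$, plans satisfying*
$$\mathrm{Prob}\{T<\infty\}\le1-q_0\big(\ln(x_0/x^*)\big).$$
*If moreover $\int(e^y-1-y)\,\Pi(dy)<g$, then $(u^*,p^*)$ is a feedback equilibrium as soon as $x^*$ exceeds a constant independent of $\theta$.*

*(ii) Assume $v>v_c$. There is $h>0$, depending only on $r,\lambda,g,v$, with the following property. If $\Pi$ is concentrated on $]0,h]$, then every plan satisfies (5.1)–(5.2), with $C_0$ independent of $\theta$, $x^*$ and $x_0$.*

*Proof.* **1.** Set $a=\beta+v>\kappa$ and
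$$\mathcal Jf(z)=\int\big[f(z+y)-f(z)\big]\Pi(dy),\qquad G(p)=\kappa\ln p+a(1-p).$$
For Lipschitz $\Phi$ we have
$$Q[\Phi]=\kappa(1-\Phi)+\Big(\frac\kappa\Phi-a\Big)\Phi'+\mathcal J\Phi. \tag{6.1}$$
The function $G$ is concave, decreases on $[\kappa/a,1]$, and vanishes at $p=1$. Moreover
$$G(\kappa/a)-v=g-r-\kappa\ln(a/\kappa), \tag{6.2}$$
and this has the sign of $v_c-v$.

**2.** Assume $v<v_c$. By (6.2) there is $p_0\in\,]\kappa/a,1[$ with $G(p_0)=v$. In steps 2–4 we use the variable $z=\ln(x/x^*)$.

Consider nonincreasing functions $q:\,]-\infty,0[\,\to[p_0,1]$, extended by $0$ for $z\ge0$. Inverting $G$ on $[p_0,1]$ and applying Tarski's theorem, we find one of them, $q_0$, such that
$$G(q_0(z))=\int\!\!\int_z^{z+y}(1-q_0(s))\,ds\,\Pi(dy)\qquad\text{for }z<0. \tag{6.3}$$
The right hand side is Lipschitz continuous, and $G'\le\kappa/p_0-a<0$ on $[p_0,1]$. Hence $q_0$ is Lipschitz continuous for $z<0$, and there
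$$\Big(\frac\kappa{q_0}-a\Big)q_0'+\mathcal Jq_0=0\qquad\text{a.e.} \tag{6.4}$$
By (6.3), the limit $q_0(-\infty)$ is a zero of $G(p)-v(1-p)$. This concave function is positive at $p_0$ and vanishes at $1$. Therefore $q_0(-\infty)=1$.

**3.** Let $q:\,]-\infty,0[\,\to[p_0,1]$ be nonincreasing, with $q\ge q_0$. With price $q$ and $u\equiv0$, the process $z$ has the same jumps as $N$. Between jumps it solves
$$\dot z=-c_q(z),\qquad c_q=a-\kappa/q\ \ge\ a-\kappa/p_0>0 .$$
Separation of variables shows that the solution is unique, increases with the initial point, and decreases when $q$ increases. Its paths spend zero time in sets of measure zero, so the chain rule applies to Lipschitz functions. Call $T_q(z)$ the bankruptcy time starting from $z$.

For $q=q_0$, equation (6.4) shows that $q_0(z(t\wedge T_{q_0}))$ is a martingale. Hence
$$\mathrm{Prob}\{T_q(z)=\infty\}\ge\mathrm{Prob}\{T_{q_0}(z)=\infty\}\ge q_0(z).$$
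The order preserving map $q\mapsto1-(1-\theta)E[e^{-\kappa T_q(\cdot)}]$ therefore sends the lattice of these functions $q$ into itself. Let $q$ be a fixed point. By the Markov property, $p^*(x)=q(\ln(x/x^*))$ and $u^*\equiv0$ generate the required plans, with price $\theta$ from time $T$ on.

**4.** Let $W(z)=B\,E[e^{-rT_q(z)}]$, with $W=B$ for $z\ge0$, and let $\nu$ be the total mass of $\Pi$. Conditioning on the first jump gives, for $z<0$,
$$W(z)=\int_{-\infty}^z\exp\Big\{-\int_s^z\frac{r+\nu}{c_q}\Big\}\Big(\int W(s+y)\,\Pi(dy)\Big)\frac{ds}{c_q(s)} .$$
So $W$ is locally Lipschitz for $z<0$, and $c_qW'=\mathcal JW-rW$ a.e.

Assume $\int(e^y-1-y)\,\Pi(dy)<g$. Since $q\ge q_0$ and $q_0(-\infty)=1$, there is $z_1<0$, independent of $\theta$, such that
$$\int(e^y-1)\,\Pi(dy)\le r+c_q(z)\qquad\text{for }z\le z_1.$$
Then $e^{-rt+z(t)}$ is a supermartingale until $z$ exceeds $z_1$. Hence $W(z)\le Be^{z-z_1}$ for all $z$. The equation for $W$ now gives $0\le W'\le C_1e^z$ for $z<0$, with $C_1$ independent of $\theta$ and $x^*$.

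An arbitrary control adds the term $-u/(qx)$ to $\dot z$. If $x^*\ge C_1/(p_0L'(0))$, then
$$\frac{uW'}{qx}\le\frac{C_1u}{p_0x^*}\le L(u).$$
Thus $e^{-rt}W(z(t))+\int_0^te^{-rs}L(u)\,ds$, stopped at $T$, is a submartingale for every control of finite cost. Here $W=0$ once the debt is paid off. Every control therefore costs at least $W$, which is the cost of $u\equiv0$. This proves (i).

**5.** Now assume $v>v_c$. For $\varepsilon>0$ set
$$p_1=\frac\kappa{a+2\varepsilon},\qquad w(p)=a+3\varepsilon-\frac\kappa p,\qquad m(P)=vP-\int_{p_1}^Pw(p)\,dp .$$
We have $w\ge\varepsilon$ for $p\ge p_1$. The function $m$ is concave, and $m(p_1)>0$. As $\varepsilon\to0$, $m(1+\varepsilon)$ tends to $v-G(\kappa/a)$, which is positive by (6.2).

We can thus fix $\varepsilon,m_0>0$ such that $m\ge2m_0$ on $[p_1,1+\varepsilon]$. Define
$$h=\frac{2\varepsilon m_0}{\kappa(a+3\varepsilon)},$$
and let $\Pi$ be concentrated on $]0,h]$.

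**6.** We construct a decreasing Lipschitz function $\Phi$, first for $z\ge0$. On a short interval $[0,\eta]$, let $\Phi$ decrease linearly from $p_1$ to a small value $p_2>0$, with $|\Phi'|\ge\kappa/\varepsilon$. For $z\ge\eta$, let it solve
$$\Big(\frac\kappa\Phi-a-\varepsilon\Big)\Phi'=-\kappa .$$
Since $\mathcal J\Phi\le0$, formula (6.1) gives $Q[\Phi]\le\varepsilon\Phi'$ for $z>0$. For $z\ge\eta$, the quantity $\kappa\ln\Phi-(a+\varepsilon)\Phi+\kappa z$ is constant. Hence $e^z\Phi$ lies between two positive constants for $z\ge0$.

Set
$$\Delta(z)=\int\!\!\int_0^y\big[\Phi(z)-\Phi(z+s)\big]ds\,\Pi(dy).$$
As $\eta,p_2\to0$, we have $\Delta(0)\to vp_1$. We fix $\eta$ and $p_2$ so that $\Delta(0)\ge vp_1-m_0$.

**7.** For $z<0$, solve backward the delay equation
$$w(\Phi)\Phi'=\mathcal J\Phi .$$
This is a Lipschitz problem, because $\Pi$ is finite and $w\ge\varepsilon$. Its right hand side is negative as long as $\Phi$ is strictly decreasing on $[z,\infty[$, so $\Phi$ remains strictly decreasing.

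We have $\Delta'=v\Phi'-\mathcal J\Phi=m'(\Phi)\Phi'$. Hence, as long as $\Phi\le1+\varepsilon$,
$$\Delta(z)=m(\Phi(z))+\Delta(0)-vp_1\ge m_0 .$$
On the other hand, monotonicity gives $\Delta\le h|\mathcal J\Phi|\le h(a+3\varepsilon)|\Phi'|$. Therefore $|\Phi'|\ge\kappa/(2\varepsilon)$, and $\Phi$ reaches the value $1+\varepsilon$ at some finite $z_0<0$. On $]z_0,0[$,
$$Q[\Phi]=\kappa(1-\Phi)+3\varepsilon\Phi'\le\varepsilon\Phi'.$$
Extend $\Phi$ by the constant $1+\varepsilon$ for $z\le z_0$. For some constants $c,C>0$ we then have $\Phi\le Ce^{-z}$ on $\mathbb R$, and $\Phi\ge ce^{-z}$ for $z\ge z_0$.

**8.** Given a plan, take $R=K(1+\theta x^*)$ with $K=\max\{e^h,3/\varepsilon\}/c$, and let $\ell=\ln(x^*/R)$. Then $\Phi\ge\theta$ on $]-\infty,\ell+h]$. Replacing $\Phi$ by $\max\{\Phi,\theta\}$ therefore does not change $Q[\Phi]$ for $z<\ell$, and (3.1) holds.

Lemma 3.1(a), which does not require (UV), gives $p\le\Phi(\ln(x/R))\le CR/x$. This is (5.1), and (5.2) follows as before. ∎

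## 7. Concluding remarks

Corollary 5.3 and Theorem 6.1 characterize the Lévy noises with finite mean for which the criterion of [4] holds at every growth rate and over all plans: they are exactly those of unbounded variation. In particular, the assumption $r>\mu$ is not needed for the lower bound in the Brownian model. Income may outgrow a debt whose bonds sell at par, but by (5.1) the bonds cannot sell near par once the debt is large compared with $1+\theta x^*$.

Theorem 6.2 quantifies the transition. For small downward jumps with mean total size $v$ per unit time, growth can replace collateral when
$$g-r>(r+\lambda)\ln\frac{\lambda+g+v}{r+\lambda},\qquad g>r.$$
This condition is sharp as the jump size tends to zero with $v$ fixed. The required growth rate diverges as $v\to\infty$, but only logarithmically.

We have not determined the critical growth rate for a given noise of bounded variation with large or two-sided jumps. Nor have we proved that feedback equilibria exist for general Lévy noise. Plans always exist, and the estimates of Section 5 apply to any equilibrium that does.
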